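# The Worst-Case Error of k-Nearest-Neighbor Divergence Estimation From Mutually Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—The fixed-$k$ nearest-neighbor estimator of Kullback–Leibler divergence is studied when each sample is i.i.d. but the two samples may depend on each other. We assume $k\ge2$, proportional sample sizes, and bounded densities on $\mathbb R^d$ with a finite moment of some positive order and a finite Rényi divergence of some order above one. For every such pair, the worst-case asymptotic bias, in either direction, has exact order $k^{-(d+1)/(2d)}$ for $d\ge2$ and $(\log k)/k$ for $d=1$. The exact order is also found under any bound on the mutual information per observation between the samples. Averaging over neighbor ranks with weights of integer smoothness $s$ lowers the order to $1/k$ if and only if $s>(d-1)/2$. No linear combination of the ranks $2,\dots,k$ with weights summing to one has a smaller order.

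**Index Terms**—Bochner–Riesz means, coupling, divergence, Kullback–Leibler, lower bound, mutual information, nearest-neighbor.

## I. INTRODUCTION

### A. Divergence Estimation From Two Samples

Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_m)$ be i.i.d. samples from distributions $P$ and $Q$ on $\mathbb R^d$ with densities $p$ and $q$. The goal is to estimate $D=\int p\log(p/q)$, in nats. Write $\rho_k(i)$ for the $k$th smallest Euclidean distance from $X_i$ to the other points of $X$, and $\nu_k(x)$ for the $k$th smallest distance from $x$ to the points of $Y$. Wang, Kulkarni, and Verdú [1] proposed the $k$-nearest-neighbor ($k$-NN) estimator

$$\hat D_k=\frac dn\sum_{i=1}^n\log\frac{\nu_k(X_i)}{\rho_k(i)}+\log\frac m{n-1},\tag{1}$$

in which $k$ stays fixed as the samples grow.

Their earlier partition estimator [2] does not need $X$ to be independent of $Y$. In [1, Sec. II] they assume independence for the mean-square consistency of (1), and remark that asymptotic unbiasedness holds without it. The remark is not correct. If $p=q$ is Gaussian and $Y=X$, then $\nu_k(X_i)=\rho_{k-1}(i)$, so the mean of (1) tends to $-1/(k-1)$ although $D=0$. For $k=1$, one shared point makes (1) infinite, and we therefore take $k\ge2$.

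This paper determines how far the independence assumption can be relaxed and how large the error can be without it. For large $k$, identical samples turn out to be far from the worst case.

### B. Nearest Neighbor Methods

For independent samples, Bulinski and Dimitrov [3] proved asymptotic unbiasedness and mean-square consistency of (1) under broad conditions, and Zhao and Lai [4] obtained convergence rates. Moon, Sricharan, and Hero [5] and Berrett and Samworth [6] combined several ranks with signed weights to cancel the bias caused by variation of the densities. Nearest-neighbor distances under dependence within one sample are studied in [7]. The proof of [1, Th. 5] does not use independence between the samples, but it needs $k/\log n\to\infty$. We know of no earlier analysis of the worst-case effect of dependence between the samples at fixed $k$.

Several tools are borrowed. Bounding a bias by mutual information through the Donsker–Varadhan inequality follows Russo and Zou [8] and Xu and Raginsky [9]. Our main coupling uses Krivine's rounding argument for Grothendieck's inequality [10], together with a linearization of Bahadur type [11].

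### C. The Source of the Bias

To first order, $\log\nu_k(x)$ is a linear function of the number of points of $Y$ in a ball around $x$. The part of (1) affected by dependence is thus approximately a bilinear form in the two samples, whose kernel is the indicator of a ball. The samples can be correlated at each spatial frequency according to the sign of the Fourier transform of this kernel. That transform is not integrable, so the bias exceeds $1/k$ by a growing factor, the $L^1$ norm of the transform up to the frequency of the sample spacing.

Such norms are the Lebesgue constants of Fourier analysis. Averaging over ranks smooths the kernel, and the norm becomes bounded beyond the Bochner–Riesz critical index $(d-1)/2$ [12].

### D. Paper Organization

Section II states the results for (1). Section III treats weighted estimators, and Section IV gives examples. All proofs are in the Appendix.

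## II. ANALYSIS

Throughout, $m=m_n$ and $n/m\to\lambda\in(0,\infty)$. Limits in $n$ are taken with $k$ fixed.

*Definition 1:* A pair of densities $(p,q)$ is *admissible* if both are bounded and, for some $\gamma>0$,

$$\int\|x\|^\gamma(p+q)\,dx<\infty,\qquad\int_{p>0}p\,(p/q)^\gamma\,dx<\infty.$$

Every pair of nondegenerate Gaussian densities is admissible, as is every pair of exponential densities. This covers all the experiments in [1].

For $\varepsilon\in(0,\infty]$, let $\Pi_n(\varepsilon)$ be the set of joint laws, or *couplings*, of $X\sim P^n$ and $Y\sim Q^m$ with mutual information $I(X;Y)\le\varepsilon n$. Thus $\Pi_n(\infty)$ contains all couplings. For an estimator $\hat D$, put

$$B_n^\pm(\varepsilon)=\sup_{\Pi_n(\varepsilon)}\pm(\mathbb E\hat D-D),\qquad r_n(\varepsilon)=\sup_{\Pi_n(\varepsilon)}\mathbb E|\hat D-D|.$$

*Definition 2:* The *worst-case error has order* $g(k,\varepsilon)$ if the lower and upper limits, as $n\to\infty$, of each of $B_n^+$, $B_n^-$, and $r_n$ lie between $c\,g(k,\varepsilon)$ and $C\,g(k,\varepsilon)$. The constants $c,C>0$ may depend on $d,p,q,\lambda$ and the family of estimators, but not on $k\ge2$ or $\varepsilon$.

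*Theorem 1:* Let $(p,q)$ be admissible. Over all couplings, the worst-case error of $\hat D_k$ has order

$$\frac{\log k}{k}\quad\text{if }d=1,\qquad\qquad k^{-(d+1)/(2d)}\quad\text{if }d\ge2.$$

The lower bound holds for each admissible pair, including $p=q$, and for both signs of the bias. The next theorem describes the passage from independence to arbitrary dependence.

*Theorem 2:* Let $(p,q)$ be admissible and $0<\varepsilon\le1$. Over $\Pi_n(\varepsilon)$, the worst-case error of $\hat D_k$ has order

$$\begin{cases}\sqrt{\varepsilon/k},&\varepsilon k\le1,\\ (1+\log(\varepsilon k))/k,&\varepsilon k>1,\ d=1,\\ \varepsilon^{(d-1)/(2d)}\,k^{-(d+1)/(2d)},&\varepsilon k>1,\ d\ge2.\end{cases}$$

The first regime has the square-root form of the bounds in [8], [9]. Once the samples share more than one nat per $k$ observations, the error grows more slowly. Its order saturates at one nat per observation.

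*Corollary 1:* Let $(p,q)$ be admissible and $k\ge2$. If $I(X;Y)=o(n)$, then $\mathbb E(\hat D_k-D)^2\to0$. For no $\varepsilon>0$ does $I(X;Y)\le\varepsilon n$ guarantee even asymptotic unbiasedness.

## III. AVERAGING OVER RANKS

### A. A Weighted Divergence Estimator

For real weights $w_2,\dots,w_k$ with sum one, let $\hat D_w=\sum_jw_j\hat D_j$. For an integer $s\ge1$, fix a probability density

$$\varphi(u)=\chi(u)(1-u)^{s-1}1\{u\le1\},$$

where $\chi\in C^\infty(\mathbb R)$ is nonnegative, vanishes on $(-\infty,1/2]$, and has $\chi(1)>0$. Let $\Phi$ be its distribution function. For $s=0$, let $\Phi(u)=1\{u\ge1\}$. The *weights of smoothness $s$* are

$$w_j=\Phi(j/k)-\Phi((j-1)/k).$$

Smoothness zero gives (1). Define $\Lambda_s(\kappa)=\sqrt\kappa$ for $0<\kappa\le1$, and for $\kappa>1$ define

$$\Lambda_s(\kappa)=\begin{cases}\kappa^{(d-1-2s)/(2d)},&s<(d-1)/2,\\1+\log\kappa,&s=(d-1)/2,\\1,&s>(d-1)/2.\end{cases}$$

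This function is nondecreasing, and $\Lambda_s(2\kappa)\le2\Lambda_s(\kappa)$.

*Theorem 3:* Let $(p,q)$ be admissible and let $w$ have smoothness $s\in\{0,1,2,\dots\}$. For $\varepsilon\in(0,\infty]$, the worst-case error of $\hat D_w$ over $\Pi_n(\varepsilon)$ has order

$$k^{-1}\Lambda_s\big(k\min\{\varepsilon,1\}\big).$$

Theorems 1 and 2 are the case $s=0$.

### B. The Limit of Bias Reduction

Weights of smoothness $s>(d-1)/2$ have the best possible order at every $\varepsilon$, even among signed weights of arbitrary size.

*Theorem 4:* Let $(p,q)$ be admissible. There is $c>0$, depending only on $d,p,q,\lambda$, with the following property. For all $k\ge2$, all real $w_2,\dots,w_k$ with sum one, and all $\varepsilon\in(0,\infty]$, the estimator $\hat D_w$ satisfies

$$\liminf_{n\to\infty}B_n^\pm(\varepsilon)\ge c\min\{\sqrt{\varepsilon/k},\,1/k\}.$$

## IV. EXAMPLES

Table I evaluates Theorem 3 for unrestricted dependence.

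TABLE I. ORDER OF THE WORST-CASE ERROR

| $d$ | $s=0$ | $s=1$ | $s=2$ | Least $s$ giving $1/k$ |
|---|---|---|---|---|
| 1 | $(\log k)/k$ | $1/k$ | $1/k$ | 1 |
| 2 | $k^{-3/4}$ | $1/k$ | $1/k$ | 1 |
| 3 | $k^{-2/3}$ | $(\log k)/k$ | $1/k$ | 2 |
| 4 | $k^{-5/8}$ | $k^{-7/8}$ | $1/k$ | 2 |
| 10 | $k^{-11/20}$ | $k^{-13/20}$ | $k^{-3/4}$ | 5 |

For the ten-dimensional Gaussian pairs in [1], guaranteeing a small asymptotic error $b$ under every coupling takes on the order of $b^{-20/11}$ neighbors with (1). With weights of smoothness five, it takes on the order of $b^{-1}$.

These are worst-case statements, and the couplings that realize them depend on $n$ and on the densities. We do not identify the leading constants or treat $k$ growing with $n$.

## APPENDIX

### A. Auxiliary Results

Let $\omega$ be the Lebesgue measure of the unit ball, $\psi$ the digamma function, and $\|\cdot\|_r$ the $L^r$ norm of a random variable. Write $\|w\|_1=\sum_j|w_j|$. The pair $(p,q)$ is admissible. Up to the end of Lemma 2, the weights are arbitrary, and constants may depend on $k,w,p,q,\lambda$ unless stated otherwise. They never depend on $n$ or on the coupling.

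*Lemma 1:* For $2\le j\le k$, all large $n$, every coupling, and all $\tau>0$,

$$\frac1n\sum_i\mathbb P\big[\,|\log(m\nu_j(X_i)^d)|>\tau\,\big]\le Ce^{-c\tau}.$$

The same bound holds with $m\nu_j(X_i)^d$ replaced by $n\rho_j(i)^d$, $p(X_i)$, or $q(X_i)$.

*Proof:* Hölder's inequality gives $P(A)\le CQ(A)^{\gamma/(1+\gamma)}$ for every set $A$. For $T\ge1$ we have $Q\{q\le u\}\le C(T^du+T^{-\gamma})$, and likewise for $P\{p\le u\}$. Since the densities are bounded, the last two claims follow.

Write $u=mr^d$ and first let $u\le1$. Suppose $\nu_j(X_i)\le r$. Then $B(X_i,r)$ contains two points of $Y$. Among those $X_i$ with no other point of $X$ within $2r$, these balls are disjoint. The number of such indices $i$ is therefore at most the number of ordered pairs at distance at most $2r$ within $X$ or within $Y$. Its mean is at most $Cnu$.

Next let $1\le u\le m$, and tile space by cubes of diameter $r\le1$. Call a cube *light* if $\mu=mQ(\text{cube})\le\sqrt u$. The light cubes have total $Q$-mass at most $C(T^du^{-1/2}+T^{-\gamma})$. Taking $T=u^{1/(4d)}$ shows that their $P$-mass is at most $Cu^{-c}$.

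If $\nu_j(X_i)>r$, the cube of $X_i$ holds fewer than $j$ points of $Y$. For a given cube this has probability at most $2^je^{-\mu/2}$, while its number of points of $X$ has $L^2$ norm at most $Cu$. By Cauchy–Schwarz, the cubes that are not light contribute on average at most $\sum Cue^{-\mu/4}\le Cmu\,e^{-\sqrt u/4}$ indices. Hence

$$n^{-1}\textstyle\sum_i\mathbb P[m\nu_j(X_i)^d>u]\le Cu^{-c}.$$

By monotonicity this extends, with a smaller $c$, to $u\le m^{2+2d/\gamma}$. For larger $u$, the event requires a sample point of norm above $r/2$, which has probability at most $Cmr^{-\gamma}\le Cu^{-\gamma/(2d)}$.

The claim for $\rho_j$ is the case $q=p$, $Y=X$, with rank $j+1$. ∎

Define

$$F_n(x)=\sum_jw_j\big[\log(\omega mq(x)\nu_j(x)^d)-\psi(j)\big],$$

$$H_i=\sum_jw_j\big[\log(\omega(n-1)p(X_i)\rho_j(i)^d)-\psi(j)\big].$$

Then $\hat D_w=n^{-1}\sum_i[\log(p/q)(X_i)+F_n(X_i)-H_i]$. By Lemma 1, each of the three terms has a bounded fourth moment on average over $i$.

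Suppose for the moment that the samples are independent. Condition on $X_1$ and $X_2$, which are almost surely distinct Lebesgue points of $p$ and $q$ where both are positive. The rescaled samples around them converge in law to independent homogeneous Poisson processes. The logarithm of a Gamma$(j)$ variable has mean $\psi(j)$. Thus $F_n(X_1),H_1,F_n(X_2),H_2$ converge jointly to independent centered variables, and the moment bounds give

$$\mathbb E(\hat D_w-D)^2\to0\quad\text{for independent samples.}\tag{2}$$

They also give $\mathbb EH_i\to0$. Since $H_i$ depends only on $X$, we have, uniformly over all couplings,

$$\mathbb E\hat D_w-D=\frac1n\mathbb E\sum_iF_n(X_i)+o(1).\tag{3}$$

By Cauchy–Schwarz, any random set $\mathcal I$ of indices satisfies

$$\frac1n\mathbb E\sum_{i\in\mathcal I}|F_n(X_i)|\le C\,(\mathbb E\#\mathcal I/n)^{1/2}.\tag{4}$$

**The Poisson model.** Let $\mathrm{vol}$ be Lebesgue measure divided by $\omega$, and write $|A|=\mathrm{vol}(A)$. Rates of Poisson processes refer to $\mathrm{vol}$. Put $R=k^{1/d}$.

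Let $\eta$ be a Poisson process of rate one on $\mathbb R^d$. Let $V_j(x)$ be the volume of the smallest closed ball centered at $x$ that contains $j$ points of $\eta$. The field

$$F(x)=\sum_jw_j[\log V_j(x)-\psi(j)]$$

is stationary and centered. If $\xi$ is a Poisson process of rate $t$ on a cube $W$, coupled with $\eta$ in any way, put

$$J(\xi,\eta)=\mathbb E\sum_{x\in\xi}F(x)=\mathbb E\int_WF\,d\bar\xi,\qquad\bar\xi=\xi-t\,\mathrm{vol}.$$

Similarly, $\bar\eta=\eta-\mathrm{vol}$.

Let $\Delta$ be a cube of side at most $2R$ centered at $0$. On $\Delta$ we have $V_k(x)^{1/d}\le V_k(0)^{1/d}+\sqrt dR$. Counting close pairs gives $\mathbb P[\inf_\Delta V_2\le u]\le C_dku$ for $u\le1$. Hence

$$\big\|\sup_\Delta|F|\big\|_r\le C_{r,d}\|w\|_1\log k\qquad(r<\infty).\tag{5}$$

**Localization.** Fix $a,\zeta>0$ and tile $\mathbb R^d$ by cubes $b$, called *blocks*, of side $am^{-1/d}$. Let $p_b,q_b$ be the averages of $p,q$ on $b$. Call $b$ *$\zeta$-good* if $b\subset B(0,1/\zeta)$ and $p_b,q_b\ge\zeta$. There are $O(n)$ good blocks.

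For a good block, let $S_b$ translate its center to $0$ and then dilate by $(\omega mq_b)^{1/d}$. Put $W_b=S_b(b)$ and $t_b=np_b/(mq_b)$. Then

$$|W_b|=mQ(b),\qquad t_b|W_b|=nP(b).\tag{6}$$

Let $b^*$ be the concentric cube $M_n$ times as wide as $b$. Choose $M_n\to\infty$ so slowly that $M_n^d=o(\sqrt n)$ and

$$\sum_b\Big(\int_b|p-p_b|+\int_{b^*}|q-q_b|\Big)\to0.\tag{7}$$

This is possible because (7) holds for each constant $M_n$, by continuity of translation in $L^1$.

*Lemma 2:* Suppose that each $\zeta$-good block has Poisson processes $\xi_b$, of rate $t_b$ on $W_b$, and $\eta_b$, of rate one on $\mathbb R^d$, defined jointly with the samples. Say that $b$ *agrees* if $S_b(X\cap b)=\xi_b$ and $S_b(Y\cap b^*)=\eta_b\cap S_b(b^*)$. If the expected number of good blocks that disagree is $o(n)$, then

$$\limsup_n\Big|\mathbb E\hat D_w-D-\frac1n\sum_{b\text{ good}}J(\xi_b,\eta_b)\Big|\le C\,P\{x:\|x\|\ge1/\zeta\text{ or }\min(p,q)(x)\le\zeta\}^{1/2}.$$

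Here $C$ does not depend on $a$ or $\zeta$, so the right side tends to zero with $\zeta$.

*Proof:* Start from (3). By (4) and Lebesgue's differentiation theorem, the points outside good blocks contribute at most the stated bound.

Call a good block *exceptional* if it disagrees, or if the $k$-NN ball in $\eta_b$ of some point of $W_b$ leaves $S_b(b^*)$. Since $M_n\to\infty$, the expected number of exceptional blocks is $o(n)$. The number of points of $X$ in a block has a bounded second moment. By (5), so does the sum of $|F|$ over $\xi_b$. Cauchy–Schwarz and (4) show that exceptional blocks contribute $o(n)$ to both $\mathbb E\sum_iF_n(X_i)$ and $\sum_bJ(\xi_b,\eta_b)$.

On every other good block, $F_n(x)=F(S_bx)+\log(q(x)/q_b)$, with $F$ computed from $\eta_b$. Finally, $\sum_{b\text{ good}}\int_bp\,|\log(q/q_b)|\to0$ by dominated convergence. ∎

**Regularity of the field.** Now let $w$ have smoothness $s$. From here to the end of Appendix B, constants depend only on $d,s,\chi$. Define

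$$K(z)=\int1\{u\ge\|z\|^d\}\frac{d\Phi(u)}u,\qquad G(x)=-\frac1k\int K\Big(\frac{x-y}R\Big)\,\bar\eta(dy).$$

The kernel $K$ is the indicator of the unit ball times a smooth radial function. That function is constant near $0$ and vanishes to order exactly $s$ on the unit sphere.

We use the following maximal inequality [13, Th. 2.14.1]. Consider a pointwise measurable class of functions bounded by one. Suppose its $L^2(\mu)$ covering numbers at radius $u\le1$ are at most $(C/u)^C$ for every probability measure $\mu$. Then, for $N$ i.i.d. points, the supremum of the absolute centered sums has $L^r$ norm at most $C_r\sqrt N$.

The covering condition holds for indicators of balls, and for families that are Lipschitz in a bounded finite-dimensional parameter. It is preserved by sums and products. Conditioning on $\eta(S)$ gives, for such classes and any bounded set $S$,

$$\Big\|\sup_f\Big|\int_Sf\,d\bar\eta\Big|\Big\|_r\le C_r\big(1+\sqrt{|S|}\big).\tag{8}$$

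*Lemma 3:* Let $\Delta$ be a cube of side $\ell\in[1,2R]$.

(a) $\|\sup_\Delta|F|\|_4\le Ck^{-1/2}$.

(b) There is a polynomial $T_\Delta$ of degree at most $s$, with coefficients depending on $\eta$, such that

$$\big\|\sup_\Delta|F-T_\Delta|\big\|_4\le C\beta(\ell),\qquad\beta(\ell)=k^{-1/2}(\ell/R)^{s+1/2}+k^{-1}.$$

(c) $\|F(0)-G(0)\|_2$ is at most $Ck^{-3/4}$ if $s=0$, and at most $C/k$ if $s\ge1$.

*Proof:* Center $\Delta$ at $0$. Let $Z$ be the supremum of $|\bar\eta(B)|/k$ over balls centered in $\Delta$ with $|B|\le2k$. By (8), $\|Z\|_r\le C_rk^{-1/2}$ for every $r$. Thus $\mathcal E=\{Z\le1/8\}$ fails with probability $O(k^{-r})$ for every $r$.

Set $T_\Delta=0$ off $\mathcal E$. By (5), (8), and Hölder's inequality, the complement of $\mathcal E$ contributes $O(1/k)$ to all three norms. On $\mathcal E$ we have $|V_j(x)-j|\le kZ$ for $x\in\Delta$ and $j\le k$. Only ranks $j>k/2$ carry weight, and $|\psi(j)-\log j|\le1/j$. This proves (a).

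*The case $s\ge1$.* Put $N_x(u)=\eta(B(x,Ru^{1/d}))/k$. We have $\sum_jw_j1\{V_j(x)\le ku\}=\Phi(N_x(u))$ and $\sum_jw_j(\psi(j)-\log k)=\int\log u\,d\Phi(u)+O(1/k)$. Therefore

$$F(x)=-\int_0^\infty[\Phi(N_x(u))-\Phi(u)]\frac{du}u+O(1/k),$$

$$G(x)=-\int_0^\infty\varphi(u)[N_x(u)-u]\frac{du}u.$$

On $\mathcal E$ both integrands vanish outside $[1/4,2]$. On that interval they differ by at most $4Z$ times the variation of $\varphi$ on $[u-Z,u+Z]$. Since $\varphi$ has bounded variation, $\sup_\Delta|F-G|\le C(Z^2+1/k)$ on $\mathcal E$. This proves (c) and reduces (b) to the same statement for $G$.

The derivatives of $K$ of order $s-1$ are Lipschitz. Each derivative $\partial K$ of order $s$ has the form $g(z)1\{\|z\|\le1\}$ with $g$ smooth. Split the integral defining $\partial G(x)-\partial G(0)$ between the shell $\{y:|\,\|y\|-R\,|\le\sqrt d\,\ell\}$ and the ball inside it. The shell has volume at most $Ck\ell/R$. On the inner ball, the integrand is $\ell/R$ times a bounded function that is Lipschitz in $x/\ell$. By (8),

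$$\big\|\sup_{x\in\Delta}|\partial G(x)-\partial G(0)|\big\|_4\le\frac C{kR^s}\Big(1+\sqrt{k\ell/R}+\frac\ell R\sqrt k\Big)\le\frac C{R^s}\sqrt{\frac\ell{kR}}.$$

Taylor's formula along segments gives (b), with $T_\Delta$ the Taylor polynomial of $G$ at $0$.

*The case $s=0$.* Let $B_x$ be the $k$-NN ball of $x$, and put $V=|B_0|$. For $x\in\Delta$, the balls $B_x$ and $B_0$ differ only inside the shell $S=\{y:|\,\|y\|-V^{1/d}|\le\sqrt d\,\ell\}$. Almost surely no sphere carries $d+2$ points, so $k\le\eta(B_x)\le k+d$. Consequently

$$\sup_{x\in\Delta}|V_k(x)-V|\le d+2U,\qquad U=\sup_{\text{balls }B}|\bar\eta(B\cap S)|.$$

Condition on a value $V\in[k/2,2k]$, so that $|S|\le Ck\ell/R$. The process then consists of $k-1$ i.i.d. uniform points in $B_0$, one point on its boundary, and an independent Poisson process outside. Apply (8) on $S\setminus B_0$.

In $S\cap B_0$, the number of uniform points is binomial, and its mean differs from $|S\cap B_0|$ by at most $|S|\,|k-1-V|/V$. Conditioning on this number and applying the i.i.d. inequality bounds the conditional $L^4$ norm of $U$ by

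$$C\big(1+\sqrt{|S|}+|S|\,|k-1-V|/k\big).$$

Since $\|V-k\|_4\le C\sqrt k$, we get $\|U1_{\mathcal E}\|_4\le C\sqrt{k\ell/R}$. On $\mathcal E$ we have $|F(x)-F(0)|\le C|V_k(x)-V|/k$, so (b) holds with $T_\Delta=F(0)$.

For (c), the process $\mathcal M(v)=\bar\eta(B(0,v^{1/d}))$ is a compensated Poisson process, and $V$ is a stopping time for it. We have $G(0)=-\mathcal M(k)/k$. On $\mathcal E$, we have $F(0)=-\mathcal M(V)/k+O(Z^2+1/k)$. Optional stopping gives $\mathbb E(\mathcal M(V)-\mathcal M(k))^2=\mathbb E|V-k|\le\sqrt k$, and (c) follows. ∎

### B. An Upper Bound in the Poisson Model

We use the standard fact that $\sum_iI(U_i;V)\le I((U_i)_i;V)$ when the $U_i$ are independent.

*Lemma 4:* Let $w$ have smoothness $s$, let $W$ have side at least $R$, and let $\delta\in(0,1]$. For every rate $t>0$ and every coupling,

$$|J(\xi,\eta)|\le C\frac{\Lambda_s(k\delta)}k\Big[(1+t)|W|+\frac{I(\xi;\eta)}\delta\Big].$$

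When $\delta=1$, the information term may be omitted.

*Proof:* By subdividing $W$ and using the fact above, we may assume that its side lies in $[R,2R)$. First suppose $k\delta\ge1$. Subdivide $W$ dyadically down to a side $h\in[\delta^{-1/d},2\delta^{-1/d})$. Let $T^\ell$ equal $T_\Delta$ on each dyadic cube $\Delta$ of side $\ell$.

*Step 1: Scales above $h$.* Any random polynomial $T$ of degree at most $s$ satisfies

$$\Big|\mathbb E\int_\Delta T\,d\bar\xi\Big|\le C\big\|\sup_\Delta|T|\big\|_2\sqrt{t|\Delta|}.$$

To see this, expand $T$ in monomials of coordinates rescaled to $[0,1]^d$. The coefficients are at most $C\sup_\Delta|T|$, and the integral of each monomial has mean zero and variance at most $t|\Delta|$.

Apply this bound to $T_W$ and to the differences $T^\ell-T^{2\ell}$. With sums over the dyadic sides $\ell\ge h$, Lemma 3 gives

$$\Big|\mathbb E\int T^h\,d\bar\xi\Big|\le C\sqrt t\sum_\ell k\ell^{-d/2}\beta(\ell)=C\sqrt t\sum_\ell\Big[(R/\ell)^{\frac{d-1}2-s}+\ell^{-d/2}\Big]\le C\sqrt t\,\Lambda_s(k\delta).$$

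The same calculation shows that $\beta:=\beta(h)$ satisfies

$$\beta\sqrt\delta\le C\Lambda_s(k\delta)/k.\tag{9}$$

*Step 2: Scales below $h$.* Put $f=F-T^h$. For each cube of side $h$ let $U_\Delta=\sup_\Delta|f|$, so that $\|U_\Delta\|_4\le C\beta$. Since $h\ge1$,

$$\big\|\xi(\Delta)+t|\Delta|\big\|_2\le C(1+t)|\Delta|.\tag{10}$$

Cauchy–Schwarz gives $|\mathbb E\int f\,d\bar\xi|\le C(1+t)|W|\beta$. This settles $\delta=1$ without the information term.

In general, put $\theta=\sqrt\delta/\beta$. We have $U_\Delta1\{\theta U_\Delta>1\}\le\theta U_\Delta^2$. By (10), the cubes with $\theta U_\Delta>1$ therefore contribute at most $C(1+t)|W|\theta\beta^2$.

Let $f_0$ equal $f$ on the other cubes and zero elsewhere. It is a function of $\eta$, and $|\theta f_0|\le1$. If $\xi$ and $\eta$ were independent, the exponential of

$$\theta\int f_0\,d\bar\xi-t\int(e^{\theta f_0}-1-\theta f_0)\,d\mathrm{vol}$$

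would have mean one. By the Donsker–Varadhan inequality, the mean of this expression under the actual coupling is at most $I(\xi;\eta)$. The same holds for $-f_0$. Since $e^z-1-z\le z^2$ for $|z|\le1$, we obtain

$$\Big|\mathbb E\int f\,d\bar\xi\Big|\le\frac{I(\xi;\eta)}\theta+C(1+t)|W|\theta\beta^2\le C\beta\sqrt\delta\Big[(1+t)|W|+\frac{I(\xi;\eta)}\delta\Big].$$

With (9), this proves the lemma for $k\delta\ge1$.

If $k\delta<1$, apply Step 2 to the single cube $W$ with $f=F$ and $\beta=k^{-1/2}$. Lemma 3(a) supplies the moment bound, and (9) still holds. ∎

### C. Construction of the Couplings

Fix $t>0$. Constants may now depend on $t$. Let $W$ be the cube of side $AR$ centered at $0$, where $A\ge8$ is a large constant depending only on $d$. Call a coupling *local* if the restriction of $\eta$ to the complement of $W$ is independent of $(\xi,\eta\cap W)$.

An integrable variable $U$ can be written as its quantile function evaluated at a uniform variable. Its *median sign* $\sigma$ is $+1$ if that uniform variable exceeds $1/2$, and $-1$ otherwise. The sign is fair, and

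$$\mathbb E[\sigma U]=\mathbb E|U-\operatorname{med}U|\ge\tfrac12\mathbb E|U-\mathbb EU|.\tag{11}$$

For a Poisson variable $N$ of mean $\mu$, it follows that

$$\mathbb E[N\mid\sigma]=\mu+\alpha(\mu)\sigma,\qquad\alpha(\mu)=\mathbb E|N-\operatorname{med}N|\asymp\min\{\mu,\sqrt\mu\}.\tag{12}$$

To *fill a cube according to a sign* means to draw its Poisson count conditionally on that median sign, and then place the points independently and uniformly. Filling disjoint cubes according to independent fair signs, and the remaining space independently, produces an exact Poisson process.

A subscript $\Delta$ on $F$ or $F^*$ denotes its average over $\Delta$.

*Lemma 5:* Let $w_2,\dots,w_k$ be any real weights with sum one, and let $\delta\in(0,1]$. For either sign there is a local coupling with

$$I(\xi;\eta)\le k\delta,\qquad\pm J(\xi,\eta)\ge c\min\{\sqrt{k\delta},1\},$$

where $c>0$ depends only on $d$ and $t$.

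*Proof:* It suffices to find a cube $\Delta\subset W$ and a fair sign $\sigma'$, a randomized function of $\eta\cap W$, such that

$$\alpha(t|\Delta|)\,\mathbb E[\sigma'F_\Delta]\ge c.\tag{13}$$

Indeed, pass $\sigma'$ through a binary symmetric channel to obtain a sign $\sigma$ with correlation $\varrho=\pm\min\{\sqrt{k\delta},1\}$. Construct $\xi$ by filling $\Delta$ according to $\sigma$. Then $I(\xi;\eta)\le I(\sigma;\sigma')\le\varrho^2$, and (12) gives $J=\varrho\,\alpha(t|\Delta|)\mathbb E[\sigma'F_\Delta]$.

We take $\Delta$ centered at $0$ with side at most $R$. Put $N=\eta(W)$. For $x\in\Delta$, let $V_j^*(x)$ be the $j$th smallest of the volumes $|B(x,\|y-x\|)\cap W|$, $y\in\eta\cap W$. Define $F^*$ as $F$ with $V_j^*$ in place of $V_j$ when $N\ge k$, and as zero otherwise.

Given $N\ge k$, the ratio $V_j^*(x)/|W|$ has the Beta$(j,N+1-j)$ law. Thus $\log V_j^*(x)-\psi(j)$ has conditional mean $\log|W|-\psi(N+1)$ and conditional variance at most one. In particular, $\|F^*(x)\|_2$ and $\|F(x)\|_2$ are at most an absolute constant times $\|w\|_1$.

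Put $A_1=((A-1)/2)^d$. We have $F^*(x)=F(x)$ unless $V_k(x)\ge A_1k$, an event of probability at most $2^ke^{-A_1k/2}$. Hence

$$\mathbb E|F_\Delta-F^*_\Delta|\le\tau\|w\|_1,\qquad\tau=C2^{k/2}e^{-A_1k/4}.$$

Let $\sigma'$ be the median sign of $F_\Delta^*$. Since $\mathbb EF_\Delta=0$, (11) yields

$$\mathbb E[\sigma'F_\Delta]\ge\tfrac12\max\{\mathbb E|F_\Delta^*|,\mathbb E|F_\Delta|\}-2\tau\|w\|_1.\tag{14}$$

*Case 1: $\|w\|_1\le e^k$.* Let $\Delta$ have side $R$. The event $N\ge|W|+\sqrt{|W|}$ has probability bounded below, and $\psi(N+1)\ge\log N$. Conditioning on $N$ therefore gives $\mathbb E|F_\Delta^*|\ge c(A^dk)^{-1/2}$, with $c$ independent of $A$. For large $A$, the last term of (14) is at most a quarter of this bound for all $k\ge2$. Since $\alpha(t|\Delta|)\ge c\sqrt k$, (13) follows.

*Case 2: $\|w\|_1>e^k$.* Put $s_j=w_2+\dots+w_j$. Some partial sum has $|s_j|\ge\|w\|_1/(2k)>1$, and necessarily $j<k$. Summation by parts gives

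$$F(0)=\text{const}+\log V_k(0)-\sum_{i=2}^{k-1}s_i\log\frac{V_{i+1}(0)}{V_i(0)}.$$

The random terms are independent, and the $i$th logarithmic ratio is exponential with mean $1/i$. Conditioning on the $j$th ratio gives

$$\mathbb E|F(0)|\ge\frac{2|s_j|}{ej}\ge\frac{\|w\|_1}{3k^2}.$$

Nearest-neighbor distances are 1-Lipschitz in $x$. Since $\log(1+u)\le\sqrt u$ and $\mathbb EV_1(0)^{-1/(2d)}<\infty$, we get $\mathbb E|F(x)-F(0)|\le C\|w\|_1\|x\|^{1/2}$.

Take the side of $\Delta$ to be a small constant times $k^{-4}$. Then $\mathbb E|F_\Delta|\ge\|w\|_1/(6k^2)$. For large $A$, (12) and (14) bound the left side of (13) below by $ce^kk^{-4d-2}$, which is bounded away from zero. ∎

*Lemma 6:* Let $w$ have smoothness $s$, and let $\delta\in(0,1]$. For either sign there is a local coupling with

$$I(\xi;\eta)\le Ck\delta,\qquad\pm J(\xi,\eta)\ge c\Lambda_s(k\delta),$$

where $c,C$ depend only on $d,s,\chi,t$.

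*Proof:* By Lemma 5, we may assume that $\varsigma=(d-1)/2-s\ge0$ and that $k\delta$ exceeds a large constant.

Use a grid of cells of side $h\ge1$, indexed by $z\in\mathbb Z^d$. Put $L=R/h$ and $v=h^d/\omega$. The choice of $h$ in Step 3 makes $L$ large. Let $K_z$ be the average of $K((x-y)/R)$ over $x$ in cell $z$ and $y$ in cell $0$. The function $\mathcal K(u)=\sum_zK_ze^{-iu\cdot z}$ is real and even.

*Step 1: The Lebesgue constant.* We show that for large $L$,

$$\mathcal L:=(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\mathcal K(u)|\,du\ge c\Lambda_s(L^d).\tag{15}$$

The Fourier transform of $(1-\|z\|^2)^r1\{\|z\|\le1\}$ is a nonzero multiple of $\|y\|^{-d/2-r}$ times the Bessel function of order $d/2+r$ at $\|y\|$. That Bessel function is a multiple of $\|y\|^{-1/2}\cos(\|y\|-\text{const})$, up to $O(\|y\|^{-3/2})$ [12, Ch. IV].

By Taylor expansion in $1-\|z\|^2$, the kernel $K$ is a combination of these functions with $r=s,\dots,s+d+2$, plus a compactly supported $C^{s+d+2}$ function. The coefficient for $r=s$ is nonzero. Hence, for some $c_1\ne0$ and $c_2$,

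$$\hat K(y)=c_1\|y\|^{-(d+1)/2-s}\big[\cos(\|y\|-c_2)+O(1/\|y\|)\big].$$

In particular, $\int_{\|y\|\le T}|\hat K|\asymp\Lambda_s(T^d)$ for large $T$.

Let $g(u)=\prod_i\big(\sin(u_i/2)/(u_i/2)\big)^2$. Poisson summation gives

$$\mathcal K(u)=L^d\sum_{l\in\mathbb Z^d}\hat K(L(u+2\pi l))\,g(u+2\pi l),\qquad\sum_lg(u+2\pi l)=1.$$

For $\|u\|\le u_0\le1$ we have $g(u)\ge c$, and the terms with $l\ne0$ total at most $CL^\varsigma$ in absolute value. Thus, once $Lu_0$ is large,

$$\mathcal L\ge c\Lambda_s((Lu_0)^d)-Cu_0^dL^\varsigma.$$

Since $\varsigma<d$, fixing $u_0$ small and then taking $L$ large proves (15).

*Step 2: Correlated signs.* Let $\Gamma_z$ be the Fourier coefficients of $\operatorname{sgn}\mathcal K$. They are real, and $\sum_z\Gamma_zK_z=\mathcal L$.

Let $\mathcal A=\{0,\dots,\lceil L\rceil-1\}^d$, and let $\mathcal B$ index the cells within distance $R$ of a cell of $\mathcal A$. All these cells lie in $W$. The matrix $\Gamma=(\Gamma_{z-z'})_{z\in\mathcal A,z'\in\mathcal B}$ has operator norm at most one, because it is a submatrix of a convolution operator whose symbol is bounded by one.

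We now use Krivine's argument [10]. Choose $\vartheta<\pi/2$ with $\sinh\vartheta=1$. Entrywise powers of $\Gamma$ are submatrices of its tensor powers, so they have norm at most one. By the sine series, the matrix $(\mp\sin(\vartheta\Gamma_{z-z'}))$ has norm at most one. It is therefore the cross-covariance of two jointly Gaussian vectors, each standard.

Let $(\sigma_z)_{z\in\mathcal A}$ and $(\sigma'_{z'})_{z'\in\mathcal B}$ be their signs. Each family consists of independent fair signs. The Gaussian arcsine identity gives

$$\mathbb E[\sigma_z\sigma'_{z'}]=\mp\frac{2\vartheta}\pi\Gamma_{z-z'}.$$

Construct $\xi$ by filling the cells of $\mathcal A$ according to $\sigma$, and $\eta$ by filling those of $\mathcal B$ according to $\sigma'$. This coupling is local, and $I(\xi;\eta)\le\#\mathcal A\log2\le CL^d$.

*Step 3: The value of the coupling.* Write $F_z,G_z$ for the averages over cell $z$. By (12),

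$$J=\alpha(tv)\sum_{z\in\mathcal A}\mathbb E[\sigma_zF_z],\qquad\mathbb E[G_z\mid\sigma,\sigma']=-\frac{\alpha(v)}k\sum_{z'\in\mathcal B}K_{z-z'}\sigma'_{z'}.$$

For $z\in\mathcal A$, the set $\mathcal B$ contains every $z'$ with $K_{z-z'}\ne0$. Hence $\pm\mathbb E[\sigma_zG_z]=2\vartheta\alpha(v)\mathcal L/(\pi k)$. By stationarity, $\mathbb E|F_z-G_z|\le\|F(0)-G(0)\|_2$. Since $\alpha(tv)\asymp\alpha(v)\asymp h^{d/2}$ and $h^dL^d=k$, we obtain

$$\pm J\ge c\Lambda_s(L^d)-Ckh^{-d/2}\|F(0)-G(0)\|_2.\tag{16}$$

Lemma 3(c) controls the last term.

- If $s\ge1$, take $h=\delta^{-1/d}$. The last term is at most $C$.
- If $s=0$ and $d=1$, take $h=\max\{1/\delta,\sqrt k\}$. The last term is at most $C$, and $\sqrt{k\delta}\le L\le k\delta$.
- If $s=0$ and $d\ge2$, take $h=h_0\delta^{-1/d}$. The last term is at most $Ch_0^{-d/4}L^{d/4}$. Because $d/4\le(d-1)/2$, a large constant $h_0$ makes it at most half of the first term.

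In each case $L^d\le k\delta$ and $\Lambda_s(L^d)\ge c\Lambda_s(k\delta)$, and both $L$ and $\Lambda_s(L^d)$ tend to infinity with $k\delta$. Thus (16) proves the lemma. ∎

### D. Proofs of Theorems 1–4 and Corollary 1

We use two conversions, always with fresh randomness.

1. An i.i.d. sample of size $n$ from $p$ can be turned into a Poisson process of Lebesgue intensity $np$, or conversely. One deletes uniformly chosen points or adds i.i.d. points, and orders the result at random. On average at most $\sqrt n$ points change. The same applies to $q$ and $m$.
2. A Poisson process of intensity $f$ can be turned into one of intensity $g$ by thinning and superposition. On average $\int|f-g|$ points change.

*Step 1: Upper bound on the bias.* Take any sequence of couplings in $\Pi_n(\varepsilon)$. Fix $\zeta$ and choose $a$ by $a(\omega\zeta)^{1/d}=R$. Every $W_b$ then has side at least $R$.

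Convert the samples into Poisson processes $\tilde X,\tilde Y$. For each good block, convert $\tilde X\cap b$ to intensity $np_b$ and $\tilde Y\cap b^*$ to intensity $mq_b$. Apply $S_b$, and extend the second process independently to $\mathbb R^d$. This defines $\xi_b$ and $\eta_b$. By (7) and $M_n^d=o(\sqrt n)$, Lemma 2 applies.

The restrictions $\tilde X\cap b$ are independent, so data processing gives

$$\sum_bI(\xi_b;\eta_b)\le\sum_bI(\tilde X\cap b;Y)\le I(X;Y)\le\varepsilon n.$$

Apply Lemma 4 with $\delta=\min\{\varepsilon,1\}$, omitting the information term if $\varepsilon\ge1$. By (6),

$$\sum_b|J(\xi_b,\eta_b)|\le C(m+2n)\Lambda_s(k\delta)/k.$$

Letting $n\to\infty$ and then $\zeta\to0$ proves the upper bound on $B_n^\pm$ in Theorem 3.

*Step 2: Lower bounds on the bias.* Fix $\zeta_0$ such that $\{x:\|x\|<1/\zeta_0,\ \min(p,q)(x)>\zeta_0\}$ has positive measure. Put $t=\lambda\zeta_0/(2\sup q)$, and choose $a$ by $a(\omega\zeta_0)^{1/d}=AR$.

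Call the $\zeta_0$-good blocks *active*. By Lebesgue's differentiation theorem and Fatou's lemma, their number lies between $cn/k$ and $Cn/k$ for large $n$, with $c,C$ independent of $k$. Each active block has $W\subset W_b$ and, for large $n$, $t_b\ge t$.

Fix $\zeta<\zeta_0$. In each active block, place an independent copy of the pair $(\xi,\eta\cap W)$ from Lemma 6. In every $\zeta$-good block, add independent Poisson points to obtain $\xi_b$ and $\eta_b\cap W_b$, with rates $t_b$ and one on $W_b$.

Map these processes back by $S_b^{-1}$ and convert their intensities to $np$ and $mq$. Fill the remaining blocks independently. This yields Poisson processes $\tilde X,\tilde Y$, which we convert into samples. The samples have exactly the laws $P^n$ and $Q^m$.

The blocks were constructed independently, so data processing gives $I(X;Y)\le(Cn/k)\,k\delta$. Taking $\delta$ to be a small constant times $\min\{\varepsilon,1\}$ puts the coupling in $\Pi_n(\varepsilon)$.

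To apply Lemma 2, extend each $\eta_b$ by converting $\tilde Y\cap(b^*\setminus b)$ to intensity $mq_b$, applying $S_b$, and filling the rest of space independently. The extension is independent of the pair inside $W_b$. As in Step 1, the expected number of disagreements is $o(n)$.

The added points of $\xi_b$ are independent of $\eta_b$ and contribute zero to $J$, since $F$ is centered. Thus $\pm J(\xi_b,\eta_b)\ge c\Lambda_s(k\delta)$ on active blocks, and $J(\xi_b,\eta_b)=0$ on the other good blocks. Letting $n\to\infty$ and then $\zeta\to0$ gives

$$\liminf_nB_n^\pm(\varepsilon)\ge c\,k^{-1}\Lambda_s(k\min\{\varepsilon,1\}).$$

Using Lemma 5 in place of Lemma 6 proves Theorem 4.

*Step 3: The absolute error.* Since $r_n\ge B_n^+$, only an upper bound remains. Let $\pi\in\Pi_n(\varepsilon)$, $E=\{\hat D_w>D\}$, and $b_0=\pi(E^c)$. Let $\mu,\mu'$ be the marginals of $\pi(\cdot\mid E^c)$, and define

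$$\pi'=\pi(\cdot\cap E)+b_0\,\mu\otimes\mu',$$

omitting the last term if $b_0=0$. This is again a coupling of $P^n$ and $Q^m$, and $\mu\otimes\mu'\le b_0^{-2}P^n\otimes Q^m$. By convexity of relative entropy, its mutual information is at most

$$\varepsilon n+\log2+2b_0\log(1/b_0)\le\varepsilon n+2.$$

By Cauchy–Schwarz, $b_0\mathbb E_{\mu\otimes\mu'}|\hat D_w-D|$ is at most the root-mean-square error for independent samples, which tends to zero by (2). Therefore

$$\mathbb E_\pi(\hat D_w-D)_+\le B_n^+(2\varepsilon)+o(1)$$

uniformly in $\pi$. Treating the negative part in the same way gives

$$r_n(\varepsilon)\le B_n^+(2\varepsilon)+B_n^-(2\varepsilon)+o(1).$$

This completes the proof of Theorem 3, and hence of Theorems 1 and 2.

Finally, if $I(X;Y)=o(n)$, Theorem 2 applies with arbitrarily small $\varepsilon$ and gives $\mathbb E|\hat D_k-D|\to0$. The fourth moments are bounded by Lemma 1, so convergence also holds in mean square. The second statement of Corollary 1 follows from the lower bound in Theorem 2. ∎
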